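# Error Rate Bounds for the Final Prediction of Iterative Weighted Majority Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative weighted majority voting (IWMV) starts from the majority vote and repeatedly reweights each worker by agreement with the current labels. Li and Yu (2014) proposed it, analyzed its first step, and left its final prediction open. We analyze that prediction under the homogeneous Dawid–Skene model with $M$ workers, $N$ items, any fixed number of classes and missing labels. Once $N\ge M\,\mathrm{polylog}\,M$, IWMV meets the Chernoff bound of the oracle that knows all reliabilities, up to a constant factor and an additive $O(N^{-10})$. Its log-odds variant attains the optimal error exponent. This holds even when majority voting is asymptotically no better than guessing. For each crowd we also find, up to logarithmic factors, a critical number of items: above it IWMV meets the oracle bound, and below it IWMV never changes a label. The main tool is a generalization bound for data-dependent score functions, obtained by showing that the workers' own randomness hides each item from the algorithm.

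## 1 Introduction

When a crowd labels a data set, each item is usually shown to several workers and their answers are put to a vote. Some workers know the task, many guess, and a few are systematically wrong. A good vote weights workers by reliability. Without true labels, the reliabilities must be learned from the same answers that are being aggregated.

The standard remedy goes back to Dawid and Skene (1979): take a vote, score the workers against it, vote again with new weights, and repeat. Li and Yu (2014) bounded the error rate for any fixed weights and, by optimizing the bound, arrived at IWMV. In their experiments it matched much slower methods. Their guarantee covers one reweighting step, with binary labels, complete data and a majority vote that already beats guessing by a constant. They asked for an analysis of the final prediction, and more generally for finite-sample bounds for score functions that depend on the data.

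Later theory has mostly changed the algorithm or assumed a good start. Karger, Oh and Shah (2011) had already analyzed a linear message-passing scheme. Gao and Zhou (2013) and Zhang et al. (2014) initialize EM by moment methods. Gao, Lu and Zhou (2016) identify the optimal error exponent, and attain it from such initializers with a number of items that is at least quadratic in $M$, up to logarithms, when informative workers are few. Lu and Zhou (2016) and Gao and Zhang (2019) analyze hard-label iterations inside a basin of attraction. For two classes, the basin of Lu and Zhou requires an initial advantage over guessing of at least the inverse of the signal-to-noise ratio.

Majority voting lies outside that basin when a few good workers are hidden among many spammers, which is where reweighting has the most to offer. Its advantage can then be of order $M^{-1/2}$, far below the error $\sqrt{M/N}$ of a uniform generalization bound. Such weak starts have been studied for Gaussian data, using the smoothness of soft EM (Wu and Zhou, 2019) or rotation invariance (Zhang, 2018, at sample size about $\mathrm{dimension}^{3/2}$). IWMV has neither property: its update is discontinuous and its data are discrete.

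This paper makes three contributions.

1. We show that unmodified IWMV meets the oracle error bound after $O(\ln N)$ rounds when $N$ is nearly linear in $M$, however weak the majority vote is. With log-odds weights it attains the optimal exponent (Theorem 1).
2. We determine, for every crowd and up to logarithmic factors, how many items IWMV needs (Theorem 2).
3. We prove a generalization bound for rules chosen adaptively from agreement counts, which remains informative far below the scale $\sqrt{M/N}$ (Proposition 5).

To our knowledge, no earlier result covers a hard-label aggregation method from such a weak start at a nearly linear sample size, with the same data used in every round.

## 2 Background and formulation

### 2.1 The homogeneous Dawid–Skene model

There are $M$ workers, $N$ items and $L\ge2$ classes. The true labels $y_j\in[L]$ are arbitrary. Worker $i$ answers item $j$ with probability $q\in(0,1]$, and otherwise $Z_{ij}=0$. An answer $Z_{ij}$ equals $y_j$ with probability $w_i$, and each other label with probability $w_i'=(1-w_i)/(L-1)$. All entries are independent. The *reliability* of worker $i$ is
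$$\mu_i=w_i-w_i'=\frac{Lw_i-1}{L-1}.$$
It is zero for a spammer and negative for an adversary. We fix $\kappa\in(0,1/L]$ and assume throughout that
$$\kappa\le w_i\le1-\kappa\ \text{ for all } i,\qquad \sum_i\mu_i\ge\kappa\sum_i|\mu_i|. \tag{1}$$
The second condition says that adversaries do not cancel the good workers. It is automatic when there are no adversaries, and it allows any number of spammers.

The letters $c,C$ denote positive constants that depend only on $(L,q,\kappa)$ and may change from line to line. Unmarked norms are Euclidean.

### 2.2 Aggregation rules

Let $n_i$ be the number of items answered by worker $i$. Starting from $v^0=(1,\dots,1)$, round $t=0,1,\dots$ computes
$$\hat y^t_j=\arg\max_k\sum_iv_i^t\,\mathbf 1\{Z_{ij}=k\},\qquad \hat w_i=\frac1{n_i}\sum_j\mathbf 1\{Z_{ij}=\hat y_j^t\},\qquad v_i^{t+1}=g\Big(\frac{L\hat w_i-1}{L-1}\Big). \tag{2}$$
We consider both weight functions of Li and Yu, up to scale:

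- **IWMV** uses $g(x)=x$.
- **IWMV.log** uses $g(x)=\frac1L\ln\frac{1+(L-1)x}{1-x}$. This is EM with hard labels and a uniform class prior.

Undefined or infinite weights are replaced by any fixed number. A tie goes to the first tied class in cyclic order, starting from the answer of the lowest-numbered respondent. An item with no answers counts as an error.

### 2.3 Performance metric

The error rate of round $t$ is $\mathrm{err}_t=N^{-1}\#\{j:\hat y^t_j\ne y_j\}$. We bound
$$\mathrm{err}_*=\sup_{t\ge20\ln N}\mathrm{err}_t .$$
This covers the output at convergence, and also the output under any iteration limit of at least $20\ln N$.

Section 3 states the main results and Section 4 applies them. Section 5 presents the generalization bound. The main proofs are in the appendices.

## 3 Error rate bounds

### 3.1 Some quantities of interest

Put
$$\tau=\|\mu\|,\qquad b_0=\frac1{\sqrt M}\sum_i\mu_i,\qquad \alpha=\frac MN .$$
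In the terms of Li and Yu, $qb_0$ and $q\tau$ are the normalized score gaps of majority voting and of the oracle bound-optimal rule. By (1),
$$\tau^2\le\|\mu\|_1\le\sqrt M\,b_0/\kappa. \tag{3}$$

Let $Y_i$ equal $1,-1,0$ with probabilities $qw_i$, $qw_i'$ and $1-qw_i-qw_i'$. The Chernoff bound for the oracle weights $g(\mu_i)$ against one wrong class is
$$\mathcal B_g=\min_{\lambda\ge0}\prod_i\mathbb E\,e^{-\lambda g(\mu_i)Y_i}. \tag{4}$$
If $\mu_i\ne0$, the $i$th factor is convex in $\lambda$ and smallest at $\ln(w_i/w_i')/(2g(\mu_i))\in(0,C]$. Hence (4) has a minimizer $\lambda\le C$, and
$$\mathcal B_g\ge e^{-I},\qquad I=-\sum_i\ln\Big(1-q\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\Big)\le C\tau^2 .$$
For IWMV.log, $\mathcal B_g=e^{-I}$. For IWMV, Hoeffding's lemma gives $\mathcal B_g\le e^{-q^2\tau^2/2}$, the exponential in the oracle bound of Li and Yu.

Finally, the *critical number of items* is
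$$N^*=\frac{M}{\max\{1,\ b_0\tau^2\}}.$$

### 3.2 Main results

**Theorem 1 (Final prediction).** *There is an absolute constant $c_0$ such that, if $N\ge3$ and $N\ge M(\ln N)^{c_0}$, both IWMV and IWMV.log satisfy*
$$\mathbb E\,\mathrm{err}_*\le C\,\mathcal B_g+CN^{-10}.$$

**Remark.** Neither the sample size nor the bound involves $b_0$. The cost of not knowing the reliabilities appears in the prefactor, with no loss in the exponent.

The next theorem shows how many items each crowd requires.

**Theorem 2 (Critical number of items).** *There is an absolute constant $c_1$ such that IWMV satisfies the following for $M\ge3$.*

1. *If $N\ge N^*(\ln M)^{c_1}$, then $\mathbb E\,\mathrm{err}_*\le C\,\mathcal B_g+CM^{-10}$.*
2. *If $N\le N^*(\ln M)^{-c_1}$, then with probability at least $1-CM^{-10}$, every round returns exactly the majority vote.*

**Remark.** The second regime is caused by self-reinforcement. Each item raises the weights of the workers who agree with its current label, which adds about $M/N$ to that label's score. The evidence from all other items is about $b_0\tau^2$. Lederman et al. (2026) study the analogous stagnation of $k$-means on Gaussian data.

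## 4 Applying the bounds to some typical scenarios

**Corollary 3 (No adversaries).** *Suppose $1/L\le w_i\le1-\kappa$ for all $i$, and $N$ is as in Theorem 1. Then IWMV.log satisfies $\mathbb E\,\mathrm{err}_*\le Ce^{-I}+CN^{-10}$. If $N\to\infty$ and $I-\ln N\to\infty$, it recovers every label with probability tending to one.*

*Proof.* Condition (1) holds, and $\mathbb P(\mathrm{err}_*>0)\le N\,\mathbb E\,\mathrm{err}_*$. ∎

Gao, Lu and Zhou (2016) show that $e^{-(1+o(1))I}$ is the minimax error even when the reliabilities are known. Under (1), their result holds whenever $I\to\infty$ for $L=2$ and $q=1$, and under further regularity conditions in general.

**Corollary 4 (Experts among spammers).** *Suppose $K$ workers have a fixed accuracy in $(1/L,1)$ and the others are spammers, with $K\to\infty$ and $K=o(\sqrt M)$. Let $N_K=\min\{M,M^{3/2}/K^2\}$. The mean error rate of majority voting tends to $1-1/L$. That of IWMV tends to $0$ if $N\ge N_K(\ln M)^{c_1+1}$, and to $1-1/L$ if $N\le N_K(\ln M)^{-c_1-1}$.*

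*Proof.* Here $\tau^2\asymp K$ and $b_0\asymp K/\sqrt M\to0$, so $N^*\asymp N_K$. Apply Lemma 6(2) to majority voting and Theorem 2 to IWMV. ∎

**Remark.** Iteration is essential here. If $K\asymp\ln M$ and $N$ is as in Theorem 1, any bounded number of rounds leaves the error at $1-1/L-o(1)$. See the end of Appendix C.1.

## 5 Aggregation rules with random score functions

Shifting the labels of one item cyclically does not change any agreement count. We may therefore assume $y_j=1$ for all $j$, which makes the items i.i.d.

Let $\mathbf e_1,\dots,\mathbf e_L\in\mathbb R^{L-1}$ be unit vectors with pairwise inner products $-1/(L-1)$, and let $\mathbf e_0=0$. Put
$$X_{ij}=\mathbf e_{Z_{ij}},\qquad W_{ij}=X_{ij}/q-\mu_i\mathbf e_1,$$
so that $\mathbb EW_{ij}=0$. We write $X_{\cdot j}$ for item $j$, and $X=(X_i)$, $W=(W_i)$ for a fresh item. For $\theta\in[0,1]$, $\mathbb P_\theta$ is the law of a fresh item when the reliabilities are $\theta\mu$. The *possible answers* are $1,\dots,L$, together with $0$ if $q<1$. Each has probability at least $c$ under every $\mathbb P_\theta$.

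A *rule* $s$ maps nonzero answer vectors to $\{\mathbf e_1,\dots,\mathbf e_L\}$, commutes with cyclic shifts, and has $s(0)=0$. The weighted vote $s_v$ picks the $\mathbf e_k$ having the largest inner product with $S_v(x)=\sum_iv_ix_i$. For a rule $s$, define the population quantities
$$m(s)=\mathbb E\langle\mathbf e_1,s(X)\rangle,\qquad H_i(s)=\mathbb E\langle W_i,s(X)\rangle .$$
Let $\Delta(s)$ and $G_i(s)$ be the corresponding averages over the $N$ items minus these expectations. The vector $p(s)$ with entries $p_i(s)=(qN)^{-1}\sum_j\langle X_{ij},s(X_{\cdot j})\rangle$ satisfies
$$p(s)=(m(s)+\Delta(s))\,\mu+H(s)+G(s). \tag{5}$$
The update (2) is $v_i^{t+1}=g\big(qN\,p_i(s_{v^t})/n_i\big)$.

Now consider any procedure whose rule $s_r$ in round $r$ is a function of the $n_i$ and of the agreement counts from earlier rounds. Fix $t$.

- Worker $i$ is *pivotal* for $s$ at $x$ if replacing $x_i$ by another possible answer can change $s(x)$.
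- The *history* of $x$ is the sequence of labels given to it by $s_0,\dots,s_t$.
- For $0\le r\le t+1$, $\omega^r$ is the history equal to $1$ before round $r$ and to $2$ from round $r$ on.

Call $s_0,\dots,s_t$ *regular* if, for all $i$ and $r$, with probability at least $\alpha^{0.6}$ a fresh item has history $\omega^r$ and worker $i$ is pivotal at it in no round.

The notation $\tilde O(\cdot)$ hides a factor $C(\ln N)^A$, where $A$ is absolute and does not depend on $c_0$. We take $c_0$ so large that $\tilde O(\alpha^\gamma)=o(1)$ for the finitely many $\gamma>0$ that occur. Here $o(1)$ is uniform as $N\to\infty$.

**Proposition 5 (Generalization under data reuse).** *Suppose $N\ge M(\ln N)^{c_0}$, $b_0\le1$ and $t\le\ln N$. With probability $1-O(N^{-11})$, if $s_0,\dots,s_t$ is regular, then*
$$p(s_t)=(m(s_t)+\Delta')\,\mu+H(s_t)+G',\qquad |G_i'|\le\eta_i,\qquad|\Delta'|\le\sum_i|\mu_i|\eta_i,$$
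*where*
$$\eta_i=\tilde O(\alpha^{0.2})\Big(M^{-1/2}+\sum_{r\le t}\sup_\theta\mathbb P_\theta(i\text{ is pivotal for }s_r)\Big).$$

**Remark.** For nearly equal weights this gives $|\Delta'|=o(b_0)$, however small $b_0$ is. The items with histories $\omega^r$ add binomial noise to the counts of every round, and this noise hides any single item. The idea that data can supply their own privacy noise is due to Bhaskar et al. (2011). Dwork et al. (2015) derive generalization from privacy and from short descriptions, and Jung et al. (2019) argue through the posterior given the transcript. Here no noise is added, and the noise that is present must be shown to survive adaptive reuse.

Theorem 1 is proved in three stages. While the signal is tiny, sampling noise moves the weights along a nearly straight line, which makes the rules regular. Proposition 5 then shows that the score gap grows geometrically. Once the gap exceeds $\alpha^{2/3}$, a localized uniform bound sustains the growth. Once it exceeds a large constant, a contraction argument in the style of Lu and Zhou (2016) finishes the proof.

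## 6 Conclusions

Under the homogeneous Dawid–Skene model, IWMV needs no special initializer and no sample splitting. Outside a polylogarithmic window around $N^*$, it either meets the oracle bound or returns the majority vote unchanged.

The constants and logarithmic powers are not optimized, so the results describe scaling and do not give numerical guarantees for small data sets. They do not cover vanishing $q$, accuracies tending to $0$ or $1$, general confusion matrices, or EM with soft labels.

## Appendix A. Preparation for the proofs

Besides standard concentration inequalities, we use the Berry–Esseen bound of Bentkus (2005). Let $\xi_i\in\mathbb R^d$ be independent and centered, and let their sum have invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most an absolute constant times $d^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}\xi_i\|^3$.

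Write $u^0=v^0/\sqrt M$. In Appendices A, C and D, $s_0$ is majority voting, $G_0=G(s_0)$ and $\Delta_0=\Delta(s_0)$. The first lemma uses only the first condition in (1).

**Lemma 6 (A fresh item).** *Let $u$ be a unit vector, $b=\mu\cdot u$, $a=\sum_i|\mu_i||u_i|$ and $H=H(s_u)$.*

1. *If $\|u-u^0\|\le1/4$, then for $k\ne l$ and $x\ge0$,*
$$\mathbb P_\theta\big(|\langle\mathbf e_k-\mathbf e_l,S_u\rangle|\le x\big)\le C(x+M^{-1/2}).$$
*Moreover, $\mathbb P_\theta(i\text{ is pivotal for }s_u)$ and $|H_i|$ are at most $C(|u_i|+M^{-1/2})$.*
2. *$m(s_u)=\Psi(b)+O((1+a)\|u\|_\infty)$. Here $\Psi$ depends only on $(L,q)$, $\Psi(0)=0$, and $\Psi'$ is continuous, positive and bounded.*
3. *$\|H\|\le C$ and $\|H-(u\cdot H)u\|\le C(a+\|u\|_\infty)^{0.9}$. If $|b|\le c$, then $u\cdot H\ge c$.*

*Proof.* (1) At least $3M/4$ coordinates of $u$ lie in $[\frac12,\frac32]M^{-1/2}$. Condition on the other workers and apply the Berry–Esseen bound. If $i$ is pivotal, then $|\langle\mathbf e_k-\mathbf e_l,S_u\rangle|\le4|u_i|$ for some $k\ne l$. Pivotality depends only on the other workers' answers, and $\mathbb EW_i=0$. So only the pivotal event contributes to $H_i$.

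(2) We have $\mathrm{Cov}(X_i)=\Sigma_0+O(|\mu_i|)$ with $\Sigma_0=\frac q{L-1}\mathrm{Id}$, and $\mathrm{Cov}(X_i)\succeq c\,\mathrm{Id}$. Thus $S_u$ has mean $qb\,\mathbf e_1$ and covariance $\Sigma_0+O(a\|u\|_\infty)$. Each decision region lies between an open convex cone and its closure. We may therefore replace $S_u$ by $\mathcal N(qb\,\mathbf e_1,\Sigma_0)$ at the stated cost. For this Gaussian, class 1 wins with probability $\mathbb E\,\Phi(\gamma+c'b)^{L-1}$, where $\gamma$ is standard normal with distribution function $\Phi$, and $c'>0$. The properties of $\Psi$ follow.

(3) For a unit vector $z$,
$$z\cdot H=\mathbb E\Big\langle\sum_iz_iW_i,\ s_u\Big\rangle\le C.$$
Also $u\cdot H\ge q^{-1}\mathbb E\max_k\langle\mathbf e_k,S_u\rangle-|b|\ge c\,\mathbb E\|S_u\|-|b|$. Comparing second and fourth moments gives $\mathbb E\|S_u\|\ge c$, which proves the last claim.

For the middle claim we may assume $\delta:=a+\|u\|_\infty\le1$. Take a unit vector $z\perp u$, and let the superscript $o$ denote one coordinate of $\mathbb R^{L-1}$. Define the polynomial
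$$f(x)=\mathbb E\Big[s_u^o\prod_i(1+xz_iW_i^o)\Big].$$
Then $z\cdot H$ is the sum of $f'(0)$ over the $L-1$ coordinates.

For $|x|\le c$, the product is the density of a product law in which every possible answer has probability at least $c$. Under this law $S_u$ has mean $O(a)$, because $z\perp u$. Its covariance is $\Sigma_0+O(\sum_iu_i^2(|\mu_i|+|z_i|))=\Sigma_0+O(\delta)$. As in (2), $|f(x)|\le C\delta$.

By orthogonality and Cauchy–Schwarz, the coefficient of $x^k$ in $f$ is at most $C^k$ in absolute value. So the Taylor polynomial of degree 9 is $O(\delta)$ on $|x|\le c\delta^{0.1}$. All norms on polynomials of degree at most 9 are equivalent, so rescaling gives $|f'(0)|\le C\delta^{0.9}$. ∎

Let $\hat\mu^*$ be the reliability estimate that (2) would compute from the true labels.

**Lemma 7 (The sample).** *If $N\ge M(\ln N)^{c_0}$, the following hold with probability $1-O(N^{-10})$.*

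- **(E1)** *$\max_i|n_i/(qN)-1|$, $\|\hat\mu^*-\mu\|_\infty$, $\|G_0\|_\infty$, $|u^0\cdot G_0|$ and $|\Delta_0|$ are $\tilde O(N^{-1/2})$.*
- **(E2)** *Each of the $L-1$ coordinate matrices of $(W_{ij})$ has operator norm at most $C\sqrt N$.*
- **(E3)** *For every rule $s$ that (2) can produce, with $d=\mathbb P(s(X)\ne s_0(X))$,*
$$\xi(s):=\|G(s)-G_0\|+|\Delta(s)-\Delta_0|=\tilde O\big(\sqrt{\alpha d}+\alpha\big).$$
- **(E4)** *If $M\ge\sqrt N$, then $\|G_0\|\ge c\sqrt\alpha$.*

*Proof.* (E1) and (E2) are standard sub-Gaussian bounds.

For (E3), fix $s$ and a unit vector $z$. Splitting on whether $\|\sum_iz_iW_i\|\le\ln N$ gives, for $k\ge2$,
$$\mathbb E\Big|\Big\langle\sum_iz_iW_i,\ s-s_0\Big\rangle\Big|^k\le(d+1/N)\,k!\,(C\ln N)^k .$$
The same bound holds for $\langle\mathbf e_1,s-s_0\rangle$. Apply Bernstein's inequality, with a union bound over at most $(N+2)^{2M}$ rules and a $\frac12$-net of at most $5^M$ vectors $z$.

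For (E4), write $NG_0=\sum_j\Gamma_j$ with $\Gamma_j=(\langle W_{ij},s_0(X_{\cdot j})\rangle)_i-H(s_0)$. Except with probability $CNe^{-cM}$, every item is answered and $\sum_i\langle W_{ij},\mathbf e_k\rangle^2\ge cM$ for all $j,k$. Then $\sum_j\|\Gamma_j\|^2\ge cMN$.

The $\Gamma_j$ are independent and centered, with sub-Gaussian norm at most $C$ in every direction. With the required probability, all their partial sums have norm $\tilde O(\sqrt{MN})$. Azuma's inequality, stopped when this fails, gives $\sum_{j'<j}\Gamma_{j'}\cdot\Gamma_j=\tilde O(N\sqrt M)=o(MN)$. ∎

## Appendix B. Proof of Proposition 5

We may assume $N$ is large.

### B.1 Transcripts and offsets

For an answer $h$ and a history $\sigma\in[L]^{t+1}$, put
$$\varphi(h,\sigma)=(\mathbf 1\{h\ne0\},\mathbf 1\{h=\sigma_0\},\dots,\mathbf 1\{h=\sigma_t\}).$$
The *transcript* $\mathcal V$ is the matrix whose $i$th row lists $n_i$ and the agreement counts of worker $i$ in rounds $0,\dots,t$. Extend the procedure arbitrarily to counts that cannot occur. Every $V\in\{0,\dots,N\}^{M\times(t+2)}$ then determines rules $s_0,\dots,s_t$ and histories $\sigma_V(x)$. An unanswered item contributes zero to the counts whichever history is used for it. Call $V$ regular if its rules are.

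Let $k=t+1$. We set aside the first $k$ items and replace their contribution by a fixed *offset* $\pi$ with rows $\pi_i$. Let $Q_\pi(V)$ be the probability that
$$\pi_i+\sum_{j>k}\varphi\big(Z_{ij},\sigma_V(X_{\cdot j})\big)=V_i\qquad\text{for all }i. \tag{6}$$
Given $\pi$ and the data, (6) determines $V$ round by round. Hence $\sum_VQ_\pi(V)\le1$. If $\pi$ is the contribution of the first $k$ items under the rules of $V$, then (6) says exactly that $\mathcal V=V$.

We will absorb changes in $\pi$ by switching answers between $2$ and a second value $\star$. Put $\beta_r=\varphi(2,\omega^r)-\varphi(\star,\omega^r)$. In each case below, the $\beta_r$ form a basis of the lattice $\mathbb L$ shown.

| Case | $\star$ | Range of $r$ | $\mathbb L$ |
|---|---|---|---|
| $q<1$ | $0$ | $0,\dots,t+1$ | $\mathbb Z^{t+2}$ |
| $q=1$, $L\ge3$ | $3$ | $0,\dots,t$ | $\{0\}\times\mathbb Z^{t+1}$ |
| $q=1$, $L=2$ | $1$ | $0,\dots,t$ | $\{0\}\times(2\mathbb Z^{t+1}+\mathbb Z(1,\dots,1))$ |

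In all cases, the coset $[\sigma]=\varphi(h,\sigma)+\mathbb L$ is the same for every possible answer $h$. Moreover, for any histories $\sigma^1,\dots,\sigma^k$ there are $r_1,\dots,r_k$ with
$$\sum_{j\le k}[\sigma^j]=\sum_{j\le k}[\omega^{r_j}]. \tag{7}$$
This is trivial in the first two cases. In the third, the coset records, for $1\le r\le t$, the parity of the number of label changes between rounds $r-1$ and $r$. Take one $\omega^r$ for each odd parity and fill up with copies of $\omega^0$.

Fix a coset, and let $\mathcal O$ be its intersection with $\{0,\dots,k\}^{t+2}$. Put
$$n=N\alpha^{0.6},\qquad \delta=e^{-\ln^3N},\qquad\text{so that}\quad\sqrt{M/n}=\alpha^{0.2}.$$
From now on, sums over $V$ run over regular transcripts.

### B.2 Changing one row

**Lemma 8.** *For each $i$, each regular $V$ and each $\pi\in\mathcal O^M$,*
$$Q_\pi(V)=A\,\big(1+\zeta\cdot\pi_i+\tilde O(1/n)\big)+\mathrm{Rem}.$$
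*Here $A\ge0$ and $\zeta$ do not depend on $\pi_i$, and $\|\zeta\|=\tilde O(n^{-1/2})$. The remainder is nonnegative and satisfies $\sum_V\mathrm{Rem}\le\delta$ for every $\pi$.*

*Proof.* **Step 1: a binomial expansion.** Fix $V$. For $r$ in the range of the table, let $J_r$ be the set of items $j>k$ that have history $\omega^r$, at which $i$ is never pivotal, and for which $Z_{ij}\in\{2,\star\}$. Let $S_r$ count those with $Z_{ij}=2$.

Condition on all the data except the choices between $2$ and $\star$ in row $i$ on these sets. This fixes all histories, and hence decides equation (6) in every other row. The $S_r$ are conditionally independent $\mathrm{Bin}(|J_r|,p_\star)$ variables, with $p_\star\in[c,1-c]$.

Fix $\pi^*\in\mathcal O$ and write $\pi_i=\pi^*+\sum_rd_r\beta_r$. The $d_r$ are integers of size $O(k)$, and are affine in $\pi_i$ with bounded linear coefficients. Either row $i$ of (6) has no integer solution $(S_r)$ for any $\pi_i\in\mathcal O$, or it reads $S_r=S_r^*-d_r$ with $S_r^*$ independent of $\pi_i$.

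In the latter case, call the conditioning *balanced* if, for all $r$,
$$|J_r|\ge cn\qquad\text{and}\qquad\big|S_r^*-p_\star|J_r|\big|\le2\sqrt{|J_r|}\,\ln^2N .$$
The logarithm of the ratio of the binomial probabilities at $x+1$ and $x$ is $\ln\frac{(|J_r|-x)p_\star}{(x+1)(1-p_\star)}$. Near a balanced $S_r^*$ it is $\tilde O(n^{-1/2})$, and it changes by $O(1/n)$ when $x$ changes by one. So the conditional probability of (6) has the form $A(1+\zeta\cdot\pi_i+\tilde O(1/n))$. Averaging over balanced conditionings preserves this form.

**Step 2: the remainder.** Let $\mathrm{Rem}$ be the probability that (6) holds and the conditioning is not balanced. On that event, for some $r$, either
$$|J_r|<cn\qquad\text{or}\qquad\big|S_r-p_\star|J_r|\big|>\sqrt{|J_r|}\,\ln^2N .$$
By regularity and Chernoff's bound, the first alternative has probability at most $e^{-c'n}$ for each $V$, provided $c$ is small. There are $e^{\tilde O(M)}$ transcripts and $n=M\alpha^{-0.4}$. The total is therefore at most $\delta/2$.

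For the second alternative, we take a union bound over row $i$ of $V$ only. Fix a value $\gamma$ of this row. Run the procedure on the items $j>k$ with offset $\pi$, using $\gamma$ in place of the counts of worker $i$. Reveal all the data at the start, except the choices between $2$ and $\star$ in row $i$. Reveal such a choice only when $i$ is pivotal at that item in the current round. This suffices to compute every label, and hence the counts of all other workers.

At the end, the sets $J_r$ of this run are determined by what has been revealed, and they contain only unrevealed entries. Those entries are still independent with their original law. By Hoeffding's inequality, the second alternative has probability at most $2(t+2)e^{-2\ln^4N}$ in this run.

If (6) holds for some $V$ with $V_i=\gamma$, then by induction the run uses exactly the rules of $V$. Summing over the $(N+1)^{t+2}$ values of $\gamma$ gives at most $\delta/2$. ∎

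### B.3 Changing all rows

Call a nonnegative quantity depending on $V$ *negligible* if its expectations, summed over regular $V$, total at most $e^{-c\ln^3N}$. This property survives multiplication by $e^{O(\ln^2N)}$. Write $Y\approx Y'$ if $|Y-Y'|$ is at most $\tilde O(\alpha^{0.2})Y'$ plus a negligible quantity.

**Lemma 9.** *Let $\nu,\nu'$ be laws on $\mathcal O^M$ with independent rows and $\sum_i\|\mathbb E_\nu\pi_i-\mathbb E_{\nu'}\pi_i\|=\tilde O(\sqrt M)$. Put $\bar Q(V)=\mathbb E_{\nu'}Q_\pi(V)$. Then $Q_\pi(V)\approx\bar Q(V)$ for $\pi\sim\nu$.*

*Proof.* Let $D_i$ be the average of $Q_\pi(V)$ over rows $i+1,\dots,M$ under $\nu'$. Then $D_0=\bar Q(V)$ and $D_M=Q_\pi(V)$. The form in Lemma 8 is preserved by this averaging, and $D_{i-1}$ is the $\nu'$-average of $D_i$ over row $i$. Hence
$$D_i=\rho_iD_{i-1}+E_i,\qquad\rho_i=1+\zeta_i\cdot(\pi_i-\mathbb E_{\nu'}\pi_i)+\tilde O(1/n).$$
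Here $\sum_V|E_i|\le3\delta$, and $\zeta_i=\tilde O(n^{-1/2})$ depends only on $V$ and the earlier rows. Unrolling gives
$$Q_\pi(V)=\bar Q(V)\prod_i\rho_i+\sum_iE_i\prod_{i'>i}\rho_{i'} .$$
Under $\nu$, given the first $i$ rows, the last product has expectation at most $\exp(\tilde O(\sqrt{M/n}))\le2$. So the absolute value of the last sum is negligible.

Finally, $\sum_i\ln\rho_i$ is a martingale with $M$ increments of size $\tilde O(n^{-1/2})$, plus a term $\tilde O(\alpha^{0.2})$. Integrating Azuma's tail bound gives $\mathbb E(|\prod_i\rho_i-1|-\epsilon)_+\le\delta$ for some $\epsilon=\tilde O(\alpha^{0.2})$. Since $\sum_V\bar Q(V)\le1$, the lemma follows. ∎

### B.4 Completing the proof

Write $P(V)=\mathbb P(\mathcal V=V)$.

**Step 1: identifying $\bar Q$.** Fix histories $\sigma^1,\dots,\sigma^k$, and choose $r_j$ as in (7). Let $\nu$ be the law of the offset $\pi_i=\sum_{j\le k}\varphi(Z_{ij},\sigma^j)$, with item 1 drawn from $\mathbb P_\theta$ and the others from $\mathbb P$. Let $\nu'$ be the law obtained with the histories $\omega^{r_j}$ and all items drawn from $\mathbb P$.

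Both laws live on the same coset. Under both, row $i$ has mean $kq(1,\frac1L,\dots,\frac1L)+\tilde O(|\mu_i|)$. By (3), $\|\mu\|_1\le\sqrt M/\kappa$. So Lemma 9 applies to $(\nu,\nu')$, and also to $(\nu',\nu')$.

Let $\mathcal A$ be the event that, under the rules of $V$, item $j$ has history $\omega^{r_j}$ for every $j\le k$. Regularity gives $\mathbb P(\mathcal A)\ge N^{-k}$. On $\mathcal A$ the true offset is the one defining $\nu'$, so
$$\mathbb P(\mathcal V=V,\ \mathcal A)\approx\bar Q(V)\,\mathbb P(\mathcal A).$$

We compute the same probability a second way. By Chernoff's bound, for fixed $V$, the number of items with history $\omega^r$ is within a factor $1+\tilde O(\alpha^{0.2})$ of its mean for every $r$, except with probability $\delta(N+1)^{-M(t+2)}$. The multiset of items determines these numbers and $\mathcal V$. Given the multiset, the order of the items is uniform. Since $k^2/n=\tilde O(\alpha^{0.4})$, it follows that
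$$\mathbb P(\mathcal V=V,\ \mathcal A)\approx P(V)\,\mathbb P(\mathcal A).$$
Dividing by $\mathbb P(\mathcal A)$ gives $\bar Q(V)\approx P(V)$. Hence $Q_\pi(V)\approx P(V)$ under $\nu$.

**Step 2: the likelihood of one item.** Let $\Lambda_V(x)=\mathbb P(\mathcal V=V\mid X_{\cdot1}=x)$. This is the average of $Q_\pi(V)$ over items $2,\dots,k$, with $\pi$ the true offset. There are only $L^{k^2}=e^{O(\ln^2N)}$ tuples of histories. Summing the negligible terms of Step 1 over all of them gives
$$\Lambda_V(X)\approx P(V)\qquad\text{for }X\sim\mathbb P_\theta,\text{ uniformly in }\theta. \tag{8}$$
This remains true when $X_i$ is replaced by any fixed possible answer, because each has probability at least $c$.

Suppose $i$ is never pivotal at $X$, and $X'$ differs from $X$ only in coordinate $i$. Then the histories agree, and the two offsets differ only in row $i$. Lemma 8, with the same sum over tuples, and (8) give
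$$|\Lambda_V(X)-\Lambda_V(X')|\le\tilde O(n^{-1/2})\,P(V)+\text{a negligible term}. \tag{9}$$

For $P(V)>0$, put $f=(\Lambda_V/P(V)-1)\,s_t$. Let $\mathrm{osc}_if(x)$ be the diameter of the set of values of $f$ as $x_i$ varies. Use (8) where $i$ is pivotal in some round, and (9) elsewhere. By Markov's inequality, outside a set of regular transcripts of probability $O(N^{-11})$, the negligible terms contribute at most $1/N$ to the averages below, for all $i$. Since $n^{-1/2}=\alpha^{0.2}M^{-1/2}$, we obtain
$$\mathbb E\,\mathrm{osc}_if+\int_0^1\mathbb E_\theta\,\mathrm{osc}_if\,d\theta\le\eta_i. \tag{10}$$

**Step 3: exchangeability.** The transcript determines $p(s_t)$, and the items are exchangeable given the transcript. Therefore, on $\{\mathcal V=V\}$,
$$p_i(s_t)=q^{-1}\,\mathbb E\big[\langle X_{i1},s_t(X_{\cdot1})\rangle\mid\mathcal V=V\big]=\mu_i\big(m(s_t)+\langle\mathbf e_1,\mathbb Ef\rangle\big)+H_i(s_t)+\mathbb E\langle W_i,f\rangle .$$
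Since $W_i$ is centered and independent of the other answers, $|\mathbb E\langle W_i,f\rangle|\le C\,\mathbb E\,\mathrm{osc}_if$.

Both $\Lambda_V$ and $\mathbb P_0$ are invariant under cyclic shifts, $s_t$ commutes with them, and $\sum_l\mathbf e_l=0$. So $\mathbb E_0f=0$. Differentiating the product law gives
$$\Big\|\frac d{d\theta}\mathbb E_\theta f\Big\|\le C\sum_i|\mu_i|\,\mathbb E_\theta\,\mathrm{osc}_if .$$
Integrating and using (10) gives $\|\mathbb Ef\|\le C\sum_i|\mu_i|\eta_i$. Absorbing $C$ into $\eta_i$ proves the proposition. ∎

## Appendix C. Proof of Theorem 1

Appendix C.2 fixes a constant $\epsilon_0>0$. Choose a constant $B$ with $2(L-1)e^{-q^2B^2/2}\le\epsilon_0/2$. Since $\mathcal B_g\ge e^{-C\tau^2}$, the theorem is trivial when $\tau$ or $N$ is bounded. So assume both exceed large constants, chosen after $B$.

We work on the event of Lemma 7. If $b_0\le1$, we intersect it with the events of Proposition 5 for all $t\le\ln N$. The result has probability $1-O(N^{-10})$.

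Let $\mathcal K$ be the interval of reliabilities corresponding to accuracies in $[\kappa/2,1-\kappa/2]$. On $\mathcal K$, the function $g$ is smooth, $c\le g(x)/x\le C$, and $|g(x)-x|\le Cx^2$.

### C.1 Growth of the score gap

Write
$$u^t=\frac{v^t}{\|v^t\|},\quad s_t=s_{u^t},\quad b_t=\mu\cdot u^t,\quad a_t=\sum_i|\mu_i||u_i^t|,\quad\xi_t=\xi(s_t).$$

**Lemma 10.** *There is a round $t_*\le\ln N+1$ with $b_{t_*}\ge B$.*

*Proof.* Assume $b_0<B$. We use the following induction hypothesis at time $t$.

- **(i)** For $r\le t$: $\ 0<b_r<B$, $\ a_r\le2b_r/\kappa$, and $\|u^r\|_\infty\le b_r/\tau$.
- **(ii)** For $r<t$: $\ b_{r+1}\ge\tau b_r$, and $v^{r+1}=\lambda_ru^r+G_0+z_r$ with $c\le\lambda_r\le C$ and $\|z_r\|\le C(b_{r+1}/\tau)^{0.9}+\xi_r$.

By (3), it holds at $t=0$. It implies $\tau^tM^{-1/2}\le b_t<B$, and so $t\le\ln N$. It therefore suffices to show that either $b_{t+1}\ge B$ or the hypothesis holds at $t+1$.

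**Step 1: the weights stay close to $u^0$.** By (ii), $\|u^{r+1}-u^r\|\le C\|G_0+z_r\|$. By (E1) and (E3), $\|G_0\|+\xi_r=\tilde O(\sqrt\alpha)$. Summing gives, for $r\le t$,
$$\|u^r-u^0\|\le\tilde O(\sqrt\alpha)+C(b_r/\tau)^{0.9}\le1/4. \tag{11}$$

If $s_r(X)\ne s_0(X)$, then $|\langle\mathbf e_k-\mathbf e_l,S_{u^0}\rangle|\le2\|S_{u^r-u^0}\|$ for some $k\ne l$. Except with probability $1/N$, we have $\|S_{u^r-u^0}\|\le b_r+C\|u^r-u^0\|\ln N$. By Lemma 6(1), $\mathbb P(s_r\ne s_0)=\tilde O(\sqrt\alpha+b_r^{0.9})$. Then (E3) gives
$$\xi_r=\tilde O\big(\alpha^{3/4}+\sqrt\alpha\,b_r^{0.45}\big). \tag{12}$$

**Step 2: if $b_t<\alpha^{2/3}$, the rules are regular.** In this case $M^{-1/2}<\alpha^{2/3}$, so $M\ge\sqrt N$ and (E4) applies. By (ii), (12) and (E1), both $\|z_r\|$ and $|u^r\cdot G_0|$ are $\tilde O(\alpha^{0.6})$ for $r<t$. Normalizing in (ii) gives $u^{r+1}=u^r+G_0/\lambda_r+\tilde O(\alpha^{0.6})$. Hence
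$$u^r=u^0+\chi_rG_0+\tilde O(\alpha^{0.6}),\qquad\chi_r=\sum_{r'<r}1/\lambda_{r'} .$$
Let $c_*>0$ be a constant lower bound for the increments of $\chi_r$. Put $\chi_{-1}=-c_*$ and $\chi_{t+1}=\chi_t+c_*$.

Let $\gamma=\|G_0\|\ge c\sqrt\alpha$. For a fresh item, set
$$U=\sum_iu_i^0W_i,\qquad U'=\gamma^{-1}\sum_iG_{0,i}W_i .$$
By (E1), the unit vectors $u^0$ and $G_0/\gamma$ have entries and inner product $\tilde O(M^{-1/2})$. So $(U,U')$ has covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. On convex sets, its law is within $\tilde O(\alpha^{2/3})$ of the Gaussian law with that covariance. Also, except with probability $1/N$,
$$S_{u^{r'}}/q=U+\chi_{r'}\gamma U'+\tilde O(\alpha^{0.6})\qquad\text{for all }r'\le t. \tag{13}$$

Fix $0\le r\le t+1$. Put $\bar\chi=(\chi_{r-1}+\chi_r)/2$ and $\mathbf d=\mathbf e_1-\mathbf e_2$. Consider the convex set defined by
$$\|U'\|\le2,\quad\langle\mathbf d,U'\rangle\le-1,\quad|\langle\mathbf d,U+\bar\chi\gamma U'\rangle|\le c_*\gamma/4,\quad\langle\mathbf e_1-\mathbf e_l,U\rangle\ge1\ \ (l\ge3).$$
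It has volume at least $c\gamma$ inside a ball of constant radius. (For $L\ge3$, take $U$ near a large fixed multiple of $\mathbf e_1+\mathbf e_2$.) So with probability at least $c\sqrt\alpha\ge\alpha^{0.6}$, the pair $(U,U')$ lies in this set and (13) holds.

On that event, class 1 wins in the rounds before $r$, and class 2 wins from round $r$ on. The margin is always at least $c\sqrt\alpha$. Since $\|u^{r'}\|_\infty\le\alpha^{2/3}$, no worker is pivotal. This proves regularity.

**Step 3: the next estimate.** Let $p=p(s_t)$. We claim that $p=\tilde m\mu+h$, where
$$|\tilde m-m(s_t)|=o(b_t),\qquad\|h\|_\infty\le Cb_t/\tau+o(b_t),\qquad\sum_i|\mu_i||h_i|\le C\tau b_t. \tag{14}$$
By Lemma 6(1) and (i), $\|H(s_t)\|_\infty\le Cb_t/\tau$ and $\sum_i|\mu_i||H_i(s_t)|\le Cb_t$.

If $b_t\ge\alpha^{2/3}$, then (12) gives $\xi_t=o(b_t)$. By (E1), $|\Delta_0|$ and $\|G_0\|_\infty$ are $o(M^{-1/2})$. The claim follows from (5), using Cauchy–Schwarz for $G(s_t)-G_0$.

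If $b_t<\alpha^{2/3}$, Step 2 lets us apply Proposition 5. By Lemma 6(1), $\eta_i=o(1)\,(M^{-1/2}+\sum_{r\le t}|u_i^r|)$. By (i) and the geometric growth of $b_r$, both $\max_i\eta_i$ and $\sum_i|\mu_i|\eta_i$ are $o(b_t)$. The claim follows again.

**Step 4: closing the induction.** Write $v=v^{t+1}$, $H=H(s_t)$ and $G=G(s_t)$. Lemma 6(2) and (14) give
$$cb_t\le\tilde m\le\min\{Cb_t,\ 1+o(1)\}.$$
So all estimated reliabilities lie in $\mathcal K$, and $v_i=\gamma_ip_i$ with $c\le\gamma_i\le C$. Both $\mu\cdot v$ and $\sum_i|\mu_i||v_i|$ therefore equal $\tilde m\sum_i\gamma_i\mu_i^2+O(\tau b_t)$. For large $\tau$,
$$c\tau^2b_t\le\mu\cdot v\le C\tau^2b_t,\qquad\sum_i|\mu_i||v_i|\le2\,\mu\cdot v,\qquad\|v\|_\infty\le Cb_t. \tag{15}$$
Suppose $b_{t+1}<B$. Then (15) gives (i) at $t+1$.

Let $\Pi$ be the orthogonal projection onto the span of $\mu$. By (5),
$$p=\Pi p+(\mathrm{Id}-\Pi)(H+G). \tag{16}$$
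By (15), $\|\Pi p\|\le C\,\mu\cdot v/\tau=C\|v\|\,b_{t+1}/\tau$. Thus $\|v\|\le C\|p\|\le C+C\|v\|B/\tau$, and so $\|v\|\le C$. It follows that $b_{t+1}\ge c\tau^2b_t\ge\tau b_t$. In particular, $b_t\le B/\tau$ is small.

We now have the following bounds:

- $\|\Pi p\|\le Cb_{t+1}/\tau$ and $\|\Pi H\|+\|\Pi G_0\|\le Cb_t$.
- $\|v-p\|\le C(\|p\|_\infty+\tilde O(N^{-1/2}))\|p\|\le Cb_t$.
- By Lemma 6(3), $H=\lambda_tu^t+O(b_t^{0.9})$ with $c\le\lambda_t\le C$.

Inserting them in (16) gives (ii) for $r=t$. The constants in (ii) at earlier rounds entered only through (11) and the $o(1)$ terms. They therefore do not grow with $t$. ∎

By Hoeffding's inequality, $1-m(s_{t_*})\le2(L-1)e^{-q^2B^2/2}$. Together with (E1) and (E3), this gives
$$\mathrm{err}_{t_*}\le1-m(s_{t_*})-\Delta(s_{t_*})\le\epsilon_0 .$$

**Remark.** When $b_t$ is small, (5) and Lemma 6(3) give $\|v\|\ge c\,u^t\cdot p\ge c'$. Then (15) gives $b_{t+1}\le C\tau^2b_t$. While $b_t=o(1)$, Lemma 6(2) and (E3) keep the error at $1-1/L-o(1)$. This proves the remark after Corollary 4.

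### C.2 From a small error to the oracle bound

Let $v^*=g(\hat\mu^*)$, applied coordinatewise. For $l\ge2$, let $Y_j^l$ be the vector with entries $\mathbf 1\{Z_{ij}=1\}-\mathbf 1\{Z_{ij}=l\}$. Its mean is $q\mu$. Define
$$\psi(x)=\frac1N\,\#\{(j,l):v^*\cdot Y^l_j\le x\}.$$
By (E2), for every vector $D$,
$$\sum_{j,l}\big(D\cdot(Y_j^l-q\mu)\big)^2\le CN\|D\|^2. \tag{17}$$
By (E1), $v^*\cdot\mu\ge c\tau^2$ and $\|v^*\|\le C\tau$. So (17) gives $\psi(c_2\tau^2)\le C_2/\tau^2$ for some constants $c_2,C_2$.

**Step 1: contraction.** Suppose $\mathrm{err}_t=\epsilon$. The next estimate of $\mu_i$ differs from $\hat\mu_i^*$ by $n_i^{-1}\sum_j\langle X_{ij},s_t(X_{\cdot j})-\mathbf e_1\rangle$, and only the $\epsilon N$ wrong items contribute. This difference is $O(\epsilon)$ in each coordinate. By (E2), it is $O(\epsilon\tau+\sqrt\epsilon)$ in norm.

If $\epsilon$ is below a small constant, the estimates therefore lie in $\mathcal K$. Put $D=v^{t+1}-v^*$ and $R=1+\epsilon\tau^2$. Then $\|D\|^2\le C\epsilon R$ and $|D\cdot\mu|\le CR$. By (17), for a large constant $C'$, at most $\epsilon N/2$ pairs $(j,l)$ have $|D\cdot(Y_j^l-q\mu)|>C'R$.

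Item $j$ is wrong in round $t+1$ only if $v^{t+1}\cdot Y_j^l\le0$ for some $l$. Hence
$$\mathrm{err}_{t+1}\le\tfrac12\,\mathrm{err}_t+\psi\big(C_3(1+\tau^2\,\mathrm{err}_t)\big). \tag{18}$$

Choose $\epsilon_0$ below the small constant above and below $c_2/(2C_3)$. For large $\tau$, if $\mathrm{err}_t\le\epsilon_0$, then (18) gives $\mathrm{err}_{t+1}\le\frac12\mathrm{err}_t+C_2/\tau^2\le\epsilon_0$. Since $\tau^2\le N$, the error stays below $(2C_2+1)/\tau^2$ from round $t_*+\lceil\log_2N\rceil$ on. From then on, the argument of $\psi$ in (18) is at most a constant $C_4$. A further $\lceil10\log_2N\rceil$ rounds give
$$\mathrm{err}_*\le2\psi(C_4)+N^{-10}.$$

**Step 2: the expectation.** Replace $g$ by a smooth function on $[-1,1]$ that agrees with it on $\mathcal K$. This does not change $\psi$ on our event. Let $\lambda\le C$ minimize (4).

Given any nonzero value of $Z_{ij}$, the variable $\hat\mu_i^*-\mu_i$ has mean and second moment $O(1/N)$. If $Z_{ij}=0$, then $Y_{ij}^l=0$. Taylor's formula therefore gives
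$$\mathbb E\,e^{-\lambda v_i^*Y_{ij}^l}=(1+O(1/N))\ \mathbb E\,e^{-\lambda g(\mu_i)Y_i}.$$
Each $v_i^*$ depends only on the answers of worker $i$, so the expectations multiply over $i$. Markov's inequality gives
$$\mathbb E\,\psi(C_4)\le(L-1)\,e^{\lambda C_4+C\alpha}\,\mathcal B_g\le C\,\mathcal B_g .$$
The complement of our event adds $O(N^{-10})$. This proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Let $\ell=\ln M$ and $R=\max\{1,b_0\tau^2\}$. We may assume $M$ is large. If $N\ge M\ell^{c_0+1}$, Theorem 1 applies, so assume otherwise. In this appendix, $\tilde O$ hides powers of $\ell$ that do not depend on $c_1$. The estimates below hold simultaneously for all indices with probability $1-O(M^{-10})$.

**Step 1: the truth is a fixed point when $\tau\ge\ell$.** The margin $\sum_i\hat\mu_i^*Y_{ij}^l$ is a sum of independent bounded terms. Given $n_i$ and $Z_{ij}\ne0$, the $i$th term has second moment at most $\mu_i^2+1/n_i$. Its mean is at least
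$$\frac\kappa{n_i}+\frac{n_i-1}{n_i}\mu_i^2\ \ge\ \frac\kappa2\Big(\mu_i^2+\frac1{n_i}\Big).$$
By Bernstein's inequality, all margins are positive except with probability $NLe^{-c\tau^2}$.

If $b_0\ge\ell$, Hoeffding's inequality shows that majority voting makes no error. Since $\tau\ge b_0$, both parts of the theorem then hold. So assume $b_0<\ell$. By (3), $\|\mu\|_1=\tilde O(\sqrt M)$.

**Step 2: the scores in round 1.** Condition on the assignment $T_{ij}=\mathbf 1\{Z_{ij}\ne0\}$. We may assume the following:

- Each item $j$ has $M_j\ge qM/2$ respondents.
- $\sum_iT_{ij}\mu_i=q\sqrt Mb_0+O(\ell\tau)$ and $\sum_iT_{ij}\mu_i^2=q\tau^2+O(\ell\tau)$.
- $1/n_i=\tilde O(1/N)$ whenever $n_i\ge1$, and all $n_i\ge2$ if $N\ge\ell^2$.

Apply Lemma 6 with $q=1$ to the respondents of item $j$. For each such respondent $i$,
$$\mathbb E[\langle X_{ij},s_0(X_{\cdot j})\rangle\mid T]=\mu_im_j+O(M^{-1/2}),\qquad m_j=\Psi\Big(M_j^{-1/2}\sum_iT_{ij}\mu_i\Big)+\tilde O(M^{-1/2}).$$
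Here $|m_j|\le1$, and (3) gives $\tau^2|m_j|=\tilde O(R)$.

Split the weight as $v_i^1=n_i^{-1}\langle X_{ij},s_0(X_{\cdot j})\rangle+v_i^{(j)}$. By Hoeffding's inequality,
$$v_i^{(j)}=\mu_i\bar m_{ij}+\tilde O(N^{-1/2}+M^{-1/2}),\qquad\bar m_{ij}=\frac1{n_i}\sum_{j'\ne j}T_{ij'}m_{j'} .$$
Given $T$, the vector $v^{(j)}$ is independent of item $j$. A second application of Hoeffding's inequality gives
$$S_{v^1}(X_{\cdot j})=F_j+A_j\mathbf e_1+\tilde O(\sqrt\alpha+\sqrt R), \tag{19}$$
where
$$F_j=\sum_{i:\,T_{ij}=1}\frac{\langle X_{ij},s_0(X_{\cdot j})\rangle}{n_i}X_{ij},\qquad A_j=\sum_{i:\,T_{ij}=1}\mu_i^2\,\bar m_{ij}=\tilde O(R).$$

We have $\|F_j\|=\tilde O(\alpha)$. Let $k$ be the majority label of item $j$, and let $l\ne k$. Every summand of $\langle\mathbf e_k-\mathbf e_l,F_j\rangle$ is nonnegative. At least $qM/(2L)$ workers vote for $k$, and each contributes at least $1/N$. So $\langle\mathbf e_k-\mathbf e_l,F_j\rangle\ge c\alpha$.

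**Step 3: few items.** In part (2), $\alpha\ge R\ell^{c_1}$. For large $c_1$, the term $F_j$ decides every comparison in (19). Round 1 reproduces the majority vote, and hence so does every later round.

**Step 4: many items.** In part (1), $R\ge\alpha\ell^{c_1}\ge\ell^{c_1-c_0-1}$. So $R=b_0\tau^2$ and $\tau^2\ge\ell^{c_1-c_0-2}$. Since $R\le\ell M$, we also have $N\ge\ell^{c_1-1}$.

By (3), $\sqrt Mb_0\ge\kappa\tau^2$, which dominates $\ell\tau$. For large $c_1$, the formula for $m_j$ then gives $m_j\ge c\min\{b_0,1\}\ge cb_0/\ell$. Hence $A_j\ge cR/\ell$, which dominates all other terms of (19). Round 1 therefore labels every item correctly, and by Step 1 so does every later round. ∎
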